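# The Kernel of Trust Games on Directed Networks: An In-Degree Threshold and the Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust game of a weighted directed network has a one-point core, which in general differs from the Shapley value. We ask whether pairwise bargaining, as formalized by the kernel, also singles out this point. It does, for all weights, when every player has at most two in-neighbors. With three in-neighbors the kernel can be almost as large as in any cooperative game. For every $n\ge100$ we construct an acyclic network with $n$ players, unit weights and in-degrees at most three whose kernel has dimension at least $n-\lceil\log_2n\rceil-28$. This is within $27$ of the Maschler–Peleg bound for all $n$-player games. At in-degree three the Shapley value can lie in the kernel but outside the core, and for weighted networks it is NP-hard to decide whether it lies in the kernel. The bargaining set can have full dimension already at in-degree two.

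## 1 Introduction

We study bargaining in the trust game of Bandhana, Kroupa and García [2]. The players evaluate one another along the edges of a directed network. A coalition earns all evaluations among its members and, for each member, the lowest evaluation that this member receives from outside.

Ryzák and Kroupa [12] proved that the game is totally balanced and that its only core allocation pays each player their total incoming weight. The Shapley value also rewards players for the evaluations they give. Whenever the two differ, some coalition can object to the Shapley value.

An objection need not upset an agreement, since its target may have an equally strong objection in return. The kernel consists of the allocations at which this holds for every pair of players. We ask whether the core allocation is the only such agreement, and whether the Shapley value can be another.

The answer rests on the minimum in the definition of the game. Relative to the core allocation, a coalition loses nothing when one in-neighbor of a member is absent, and starts losing with the second. In networks with unit weights, a player with two in-neighbors therefore behaves like a conjunction, and a player with three like a majority gate.

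We obtain four results. First, the kernel equals the core whenever all in-degrees are at most two. Second, with in-degrees at most three, the largest possible dimension of the kernel is $n-\log_2n-O(1)$, even for acyclic networks with unit weights. Third, deciding whether the Shapley value lies in the kernel is NP-hard for weighted acyclic networks with in-degrees at most three. Finally, we give networks with in-degrees at most two in which the Shapley value is an interior point of the bargaining set.

**Related work.** The kernel and the bargaining set used here are those of Davis and Maschler [3, 4]. The kernel is a single point for convex games [10] and veto-rich games [1]. The same holds for superadditive games that are additive over components in a tree [11], which covers trust games whose underlying undirected graph is a tree. Getán et al. [6] extend the coincidence of core and bargaining set from convex to almost-convex games. In the other direction, Maschler [8] gave a market with a one-point core and a larger bargaining set.

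The closest earlier result is due to Maschler and Peleg [9], who determined the largest dimension of the kernel over all $n$-player games. We use their idea of separating players by coalitions of maximal excess. We show that their bound is attained, up to an additive constant, by totally balanced games with a one-point core that are specified by at most $3n$ unweighted edges.

For the induced subgraph games of Deng and Papadimitriou [5], Greco et al. [7] proved that kernel membership is $\Delta_2^p$-complete. That result needs negative weights, since with nonnegative weights those games are convex and the kernel is the Shapley value. Our hardness result uses nonnegative weights, and the allocation tested is the Shapley value itself. We know of no earlier study of the kernel of trust games.

Section 2 describes the excesses of the game. Sections 3 and 4 treat in-degrees two and three. Section 5 concerns the Shapley value, Section 6 the bargaining set, and Section 7 lists open questions.

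## 2 Trust Game and Its Excesses

**Definition 2.1 (Trust game [2, 12]).** Let $G=(N,E)$ be a directed graph without loops, with edge weights $a_{ij}\in[0,1]$. Write $N^-(j)$ for the set of in-neighbors of $j$, and put $m_j=|N^-(j)|$. The *trust game* is

$$v(S)=\sum_{j\in S}\Big(\sum_{i\in N^-(j)\cap S}a_{ij}+\min_{i\in N^-(j)\setminus S}a_{ij}\Big),\qquad S\subseteq N,$$

where a minimum over the empty set is $0$.

We write $x(S)=\sum_{i\in S}x_i$. An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=v(N)$. The *excess* of $S$ is $e(S,x)=v(S)-x(S)$, and the *surplus* of $i$ against $k$ is

$$s_{ik}(x)=\max\{e(S,x): i\in S,\ k\notin S\}.$$

We rely on three known facts.

- The trust game is superadditive [2]. Its core is $\{c\}$, where $c_j=\sum_{i\in N^-(j)}a_{ij}$ [12, Lemma 5.1].
- The kernel $\mathcal K(v)$ of a superadditive game equals its prekernel [10]. That is, it is the set of allocations with $s_{ik}(x)=s_{ki}(x)$ for all $i\ne k$.
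- The kernel of an $n$-player game is a finite union of polytopes. Its dimension is at most $n-\lfloor\log_2(n-\frac12)\rfloor-2=n-\lceil\log_2n\rceil-1$ [9].

It is convenient to describe an allocation by its deviation $y=x-c$, so that $y(N)=0$, and a coalition by the set $C$ of players it leaves out.

**Definition 2.2 (Loss and optimal sets).** Put $L_j(C)=0$ for $j\in C$, and

$$L_j(C)=\sum_{i\in N^-(j)\cap C}a_{ij}-\min_{i\in N^-(j)\cap C}a_{ij}\qquad\text{for }j\notin C.$$

Let $L=\sum_jL_j$ and $h_y(C)=y(C)-L(C)$. A set $C\subseteq N$ is *optimal* if it maximizes $h_y$.

The loss $L_j(C)$ is nonnegative, and it vanishes if $j$ has at most one in-neighbor in $C$. Among sets not containing $j$, it is nondecreasing in $C$. Definition 2.1 gives $v(N\setminus C)=c(N\setminus C)-L(C)$, and hence

$$e(N\setminus C,\,c+y)=h_y(C).\tag{1}$$

A family of sets is *separating* if, for every ordered pair $(i,k)$ of distinct players, some member contains $i$ and not $k$. Suppose that $N$ is divided into blocks of at least two players, each with its own separating family. Then the unions formed by choosing one member from each family are a separating family on $N$.

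**Lemma 2.3 (Optimal sets and the kernel).** *Let $x=c+y$ be an allocation.*

1. *If the optimal sets form a separating family, then $x\in\mathcal K(v)$. In particular, $c\in\mathcal K(v)$.*
2. *If $x\in\mathcal K(v)$ and some optimal set contains $i$ and not $k$, then some optimal set contains $k$ and not $i$.*
3. *If $x\in\mathcal K(v)$ and $y\ne0$, then $\max h_y>0$. Moreover, every player lies in some optimal set and is missing from another.*

*Proof.* By (1), $s_{ki}(x)=\max h_y$ exactly when some optimal set contains $i$ and not $k$. This gives the first two parts, since all singletons are optimal at $y=0$.

For the third, note that $h_y(\{i\})=y_i$ and $h_y(\emptyset)=h_y(N)=0$. Thus $\max h_y>0$, and an optimal set $C$ is neither $\emptyset$ nor $N$. Now apply part 2 to the pairs $i\in C$, $k\notin C$. ∎

**Lemma 2.4 (Shapley value as payments).** *Suppose that, for every $j$, the edges entering $j$ have a common weight $a_j$. Then the Shapley value $\phi$ arises from $c$ when each $j$ pays $a_j\big(\frac12-\frac1{m_j+1}\big)$ to each in-neighbor.*

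*Proof.* Let $u_T$ denote the unanimity game on $T$. By the decomposition in [12, Lemma 2.3], the part of $v$ due to the edges entering $j$ is

$$a_j\Big(\sum_{i\in N^-(j)}u_{\{i,j\}}+u_{\{j\}}-u_{\{j\}\cup N^-(j)}\Big).$$

Its Shapley value gives each in-neighbor the stated amount and gives $j$ the rest of $c_j$. ∎

The payment is $a_j/6$ at in-degree two and $a_j/4$ at in-degree three.

## 3 Kernel for In-Degree Two

In this section the weights are arbitrary and the network may contain directed cycles.

**Theorem 3.1 (Kernel equals core).** *If every player has at most two in-neighbors, then $\mathcal K(v)=\{c\}$.*

*Proof.* Suppose that $c+y\in\mathcal K(v)$ with $y\ne0$. Call $j$ *underpaid* if $y_j<0$. Call two players *equivalent* if they lie in the same optimal sets. We use the following observation repeatedly.

> (R) Let $C$ be optimal and $D\subseteq C$. If every member of $D$ has at most one in-neighbor in $C\setminus D$, then $y(D)\ge0$.

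Indeed, in this situation $L(C\setminus D)\le L(C)$, so $h_y(C\setminus D)\ge h_y(C)-y(D)$.

*Step 1: an underpaid player has two in-neighbors and is equivalent to both.* Let $j$ be underpaid. By Lemma 2.3(3), $j$ lies in some optimal set. By (R) with $D=\{j\}$, every optimal set containing $j$ contains two in-neighbors of $j$. Lemma 2.3(2) then shows that both are equivalent to $j$.

An optimal set is a union of equivalence classes and has positive $y$-sum. Since $y(N)=0$, there is a class $J$ with $y(J)<0$. It contains an underpaid player, so $|J|\ge3$. By Lemma 2.3(3), some optimal set is disjoint from $J$. Let $C$ be inclusion-maximal among these sets, and put

$$W=\{i\notin C: y_i\ge0\}.$$

*Step 2: every member of $W$ has an in-neighbor in $C$.* Let $i\in W$. The set $C\cup\{i\}$ is not optimal. For $i\notin J$ this follows from maximality, and for $i\in J$ it holds because the set splits the class $J$. As $y_i\ge0$, we get $L(C\cup\{i\})>L(C)$.

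Hence there is a player $j\notin C\cup\{i\}$ whose in-neighbors are $i$ and some $p\in C$. This player is not equivalent to $p$, so Step 1 gives $j\in W$. Choose one such $j$ for each $i$. The resulting map $W\to W$ is injective, because $i$ is the only in-neighbor of $j$ outside $C$. It is therefore surjective, which proves the claim.

*Step 3: covering $J$.* Let $J_+=\{i\in J:y_i\ge0\}\subseteq W$. For $i\in J_+$, let $D_i$ consist of $i$ and all players reachable from $i$ by a directed path whose vertices after $i$ are underpaid. Step 1 gives $D_i\subseteq J$.

By Step 2, $i$ has an in-neighbor $p\in C$. Since $C$ contains $p$ and not $i$, some optimal set $C'$ contains $i$ and not $p$. Then $D_i\subseteq J\subseteq C'$. The player $i$ has an in-neighbor outside $C'$, and every other member of $D_i$ has an in-neighbor in $D_i$. In-degrees are at most two, so (R) applies and gives $y(D_i)\ge0$.

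The set $Z=J\setminus\bigcup_{i\in J_+}D_i$ consists of underpaid players. Their in-neighbors lie in $J$ by Step 1. They lie in no $D_i$, by the definition of $D_i$, so they lie in $Z$. Applying (R) in an optimal set containing $J$ gives $y(Z)\ge0$. Thus $Z=\emptyset$.

Each member of $J_+$ lies in exactly one of the sets $D_i$, and each underpaid member of $J$ lies in at least one. Therefore

$$0\le\sum_{i\in J_+}y(D_i)\le y(J)<0,$$

a contradiction. ∎

## 4 Kernel for In-Degree Three

We begin with a single player $j$ who has three incoming edges of weight $a>0$. Suppose that $j$ pays $\lambda a/4$ to each in-neighbor, where $0<\lambda\le1$, and let $\kappa=|N^-(j)\cap C|$. These payments and the loss $L_j$ together contribute to $h_y(C)$ the amount

$$a\Big(\frac{\lambda\kappa}4-\max\{\kappa-1,0\}\Big)\ \text{ if }j\notin C,\qquad\quad \frac{a\lambda(\kappa-3)}4\ \text{ if }j\in C.\tag{2}$$

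The first amount is strictly larger for $\kappa\le1$, and the second for $\kappa\ge2$. So the contribution is largest when $j$ *follows the majority* of its in-neighbors. It then equals $0,\ \lambda a/4,\ -\lambda a/4,\ 0$ for $\kappa=0,1,2,3$, respectively.

**Definition 4.1 (Triple network).** The network $\Gamma$ has a set $P$ of eight players and one further player for each three-element subset $R\subset P$, so $64$ players in total. The player $R$ receives an edge of weight one from each of its three elements. For a two-element set $\pi\subset P$, put

$$\Gamma_\pi=\pi\cup\{R:\pi\subset R\}.$$

The $28$ sets $\Gamma_\pi$ form a separating family. To see this, view the pairs $\pi$ as the edges of the complete graph on $P$. The pairs with $p\in\Gamma_\pi$ form the star at $p$, and the pairs with $R\in\Gamma_\pi$ form the triangle on $R$. None of these stars and triangles contains another.

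**Lemma 4.2 (Kernel of the triple network).** *In the trust game of $\Gamma$, the segment from $c$ to $\phi$ lies in the kernel, and $\phi\ne c$.*

*Proof.* Let $y=\lambda(\phi-c)$ with $0<\lambda\le1$. By Lemma 2.4, $y_p=21\lambda/4$ and $y_R=-3\lambda/4$. Fix $C\cap P$ and let $k$ be its size. By (2), the unique best choice is for every triple to follow the majority. The resulting value is $\lambda\psi(k)$, where

$$\psi(k)=\frac14\Big[k\binom{8-k}2-\binom k2(8-k)\Big]=\frac{k(8-k)(4-k)}4 .$$

The first row of the table shows that $\psi$ is maximal only at $k=2$. The other rows are used in the next lemma.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $12\psi(k)$ | 0 | 63 | 72 | 45 | 0 | −45 | −72 | −63 | 0 |
| $12(\psi(k)-k/3)$ | 0 | 59 | 64 | 33 | −16 | −65 | −96 | −91 | −32 |
| $12(\psi(k)-k/3-(8-k))$ | −96 | −25 | −8 | −27 | −64 | −101 | −120 | −103 | −32 |

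The optimal sets are thus the sets $\Gamma_\pi$, and Lemma 2.3(1) applies. ∎

**Interpretation.** The core gives $0$ to each of the eight evaluators and $3$ to each triple. The Shapley value gives them $21/4$ and $9/4$, respectively. The two allocations rank the groups in opposite orders, yet both are in the kernel.

We next use $\Gamma$ to keep two given players from lying in the same optimal set. To *attach* a copy of $\Gamma$ to players $f$ and $g$, add edges of weight one from both of them to every $p\in P$. No edge leaves the copy, so $C\cap\Gamma$ does not affect the losses of the other players.

**Lemma 4.3 (Attached triple network).** *Let $0<\lambda\le1$. On a copy of $\Gamma$ attached to $f,g$, put $y_p=\lambda(\frac{21}4-\frac13)$ and $y_R=-\frac34\lambda$, so that $y(\Gamma)=-\frac83\lambda$. Fix $C\setminus\Gamma$ and maximize*

$$y(C\cap\Gamma)-\sum_{j\in\Gamma}L_j(C)$$

*over $C\cap\Gamma$. If $\{f,g\}\not\subseteq C$, the maximum is $\frac{16}3\lambda$, and it is attained exactly at the sets $\Gamma_\pi$. Otherwise the maximum is at most $\frac{16}3\lambda-6\lambda$.*

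*Proof.* In the first case the players of $P$ have no loss. As in Lemma 4.2, the best value with $|C\cap P|=k$ is $\lambda(\psi(k)-k/3)$. In the second case there is an additional loss $8-k\ge\lambda(8-k)$. The last two rows of the table give the claims. ∎

**Theorem 4.4 (Dimension of the kernel).** *For every $n\ge100$ there is an acyclic network with $n$ players, unit weights and in-degrees at most three such that*

$$\dim\mathcal K(v)\ge n-\lceil\log_2n\rceil-28 .$$

*Proof.* Let $d=\lceil\log_2(n-64)\rceil\ge6$ and $I=\{1,\dots,d\}$. We write $[s,t]=\{s,\dots,t\}$.

*Step 1: the network.* We build a set $V$ of $n-64$ players $q_B$, labeled by distinct subsets $B\subseteq I$. The *sources* $q_I$ and $q_t:=q_{\{t\}}$, $t\in I$, have no in-neighbors. Every other player has three. We first add the following players.

| Label | Labels of the in-neighbors | Range |
|---|---|---|
| $\emptyset$ | $\{1\},\ \{2\},\ \{3\}$ | |
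| $[1,t]$ | $I,\ [1,t-1],\ \{t\}$ | $2\le t\le d-1$ |
| $[t,d]$ | $I,\ [t+1,d],\ \{t\}$ | $2\le t\le d-1$ |
| $I\setminus\{t\}$ | $I,\ [1,t-1],\ [t+1,d]$ | $2\le t\le d-1$ |
| $[2,d-1]$ | $\emptyset,\ I\setminus\{1\},\ I\setminus\{d\}$ | |
| $\{1\}\cup[t,d]$ | $\emptyset,\ \{1\}\cup[t-1,d],\ I\setminus\{t-1\}$ | $4\le t\le d$ |

So far there are $5d-6\le2^{d-1}<n-64$ players, and all labels of size $d-1$ are present. Add unused labels in order of nonincreasing size until $|V|=n-64$. For a new label $B$, choose $t\notin B$ and take the in-neighbors labeled $\emptyset$, $B\cup\{t\}$ and $I\setminus\{t\}$. These are distinct and already present.

Finally, attach a copy of $\Gamma$ to $f=q_{\{1,d\}}$ and $g=q_{[2,d-1]}$. All weights are one, and the network is acyclic.

For a set $X$ of sources, let $\langle X\rangle$ be the subset of $V$ whose sources are $X$ and in which every other player follows the majority. This set is increasing in $X$. In every case above, an element of $I$ belongs to a player's label exactly when it belongs to the labels of at least two in-neighbors. Hence the sets $A_t=\{q_B\in V:t\in B\}$ satisfy

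$$A_t=\langle\{q_I,q_t\}\rangle,\qquad V\setminus A_t=\langle\{q_s:s\ne t\}\rangle.\tag{3}$$

These $2d$ sets form a separating family on $V$. Each contains exactly one of $f$ and $g$, whose labels are complementary.

*Step 2: an allocation at which the sets (3) are optimal.* Define $y$ on $\Gamma$ as in Lemma 4.3 with $\lambda=1/2$. The condition $y(N)=0$ then reads $y(V)=4/3$. After maximizing over $C\cap\Gamma$ and dropping a constant, it remains to maximize

$$\hat h_y(A)=y(A)-\sum_{j\in V}L_j(A)-\rho\cdot\mathbf 1[f,g\in A],\qquad A\subseteq V,$$

where $\rho\ge3$ is a constant.

First consider the vector $y^0$ on $V$ that vanishes off the sources and has

$$y^0(q_I)=\frac{2(d-2)}{3(d-1)},\qquad y^0(q_t)=\frac2{3(d-1)}.$$

It is nonnegative and sums to $4/3$. The sets (3) have value $2/3$.

Let $A$ have $\hat h_{y^0}(A)\ge2/3$, and let $X$ be its set of sources. A positive loss is at least one, and $4/3-1<2/3$. So $A$ has no loss on $V$ and does not contain both $f$ and $g$. The absence of loss gives $A\supseteq\langle X\rangle$.

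Suppose that $y^0(X)>2/3$. Then $X$ contains $q_I$ and two of the $q_s$, or it contains all the $q_s$. Fix $t\in I$. By (3), $\langle X\rangle$ contains $A_s$ for some $s\ne t$, or it contains $V\setminus A_t$. Either way it contains $q_{I\setminus\{t\}}$. This holds for all $t$, so the fifth row of the table gives $g\in\langle X\rangle$. Induction along the last row, starting from $\{1\}\cup[3,d]=I\setminus\{2\}$, gives $f\in\langle X\rangle$. This is a contradiction.

Hence $y^0(X)=2/3$. The only source sets of this weight are those in (3). So every maximizer of $\hat h_{y^0}$ is one of the sets (3), possibly enlarged by players that are not sources.

Now put $y=-\varepsilon$ on all players of $V$ other than the sources. Choose the values on the sources so that $y(V)=4/3$ and $y(A_t)=2/3$ for all $t$. These equations prescribe $y(q_I)+\sum_ty(q_t)$ and each $y(q_I)+y(q_t)$. They have a unique solution because $d\ne1$, and $y\to y^0$ on $V$ as $\varepsilon\to0$.

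For small $\varepsilon>0$, every maximizer of $\hat h_y$ is therefore a maximizer of $\hat h_{y^0}$. The sets (3) still have value $2/3$, while their proper enlargements by non-sources have smaller value. Thus the optimal sets of the whole network are exactly

$$A_t\cup\Gamma_\pi\quad\text{and}\quad(V\setminus A_t)\cup\Gamma_\pi ,\tag{4}$$

over all $t$ and $\pi$. They form a separating family.

*Step 3: counting equations.* Consider the vectors $y'\in\mathbb R^N$ such that

- $y'(N)=0$;
- $y'(A_t)=y'(V)/2$ for all $t\in I$;
- $y'(\Gamma_\pi)$ is the same for all $28$ pairs $\pi$.

These are $1+d+27$ linear equations, and $y$ satisfies them. For every solution $y'$, the function $h_{y'}$ is constant on the sets (4), since they all have zero loss. If $y'$ is close to $y$, every other set remains strictly worse, so $c+y'\in\mathcal K(v)$ by Lemma 2.3(1). The kernel thus has dimension at least $n-d-28$, and $d\le\lceil\log_2n\rceil$. ∎

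## 5 Shapley Value

The Shapley value of a trust game is computable in polynomial time [12]. When in-degrees are at most two, Theorem 3.1 shows that it lies in the kernel exactly when it equals $c$. We now show that no efficient test exists at in-degree three unless $\mathrm P=\mathrm{NP}$. The proof uses the standard device of representing each Boolean signal together with its negation.

**Theorem 5.1 (Shapley value in the kernel).** *It is NP-hard to decide whether $\phi\in\mathcal K(v)$ for acyclic networks with in-degrees at most three and rational weights given in binary.*

*Proof.* Take a 3-SAT instance with clauses $\ell_{i1}\vee\ell_{i2}\vee\ell_{i3}$ for $i=1,\dots,r$, where $r\ge2$. With new variables $z_{ij}$, form

$$\Phi=\bigwedge_{i=1}^r\big((\ell_{i1}\wedge z_{i1})\vee(\ell_{i2}\wedge z_{i2})\vee(\ell_{i3}\wedge z_{i3})\big).$$

It is satisfiable exactly when the instance is. Bracket $\Phi$ from the left. List its binary gates as $g_1,\dots,g_M$, each after its inputs, so that $g_M$ is the output. Introduce one more variable $o$.

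*The network.* For every variable $u$, create two players $u,\bar u$ and attach a copy of $\Gamma$ to them. For every gate, create two players $g_t,\bar g_t$. The in-neighbors of $g_t$ are its two inputs, together with $o$ if it is a disjunction and $\bar o$ if it is a conjunction. The in-neighbors of $\bar g_t$ are the negations of those of $g_t$. All edges entering $g_t$ and $\bar g_t$ have weight $\omega_t=10^{-t}$. This network is acyclic and is built in polynomial time.

*The optimal sets.* Let $y=\phi-c$. By Lemma 2.4, every copy of $\Gamma$ carries the values of Lemma 4.3 with $\lambda=1$ and pays $4/3$ to each of its two literals. Maximize $h_y$ over the copies and subtract the constant $16/3+4/3$ for each variable. A variable then contributes $0$ if exactly one of its literals is in $C$, and at most $-4/3$ otherwise.

By (2), each of $g_t$ and $\bar g_t$ contributes $\omega_t$ times the corresponding entry below.

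| In-neighbors in $C$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Player not in $C$ | $0$ | $1/4$ | $-1/2$ | $-5/4$ |
| Player in $C$ | $-3/4$ | $-1/2$ | $-1/4$ | $0$ |

Say that $C$ has an *error at level $0$* if some variable does not have exactly one literal in $C$. It has an *error at level $t\ge1$* if $g_t$ or $\bar g_t$ does not follow the majority.

Level $t$ always contributes at most $\omega_t/2$. If there is no earlier error, then $g_t$ and $\bar g_t$ have $\kappa$ and $3-\kappa$ in-neighbors in $C$, for some $\kappa$. In that case level $t$ contributes $0$ if it has no error, and at most $-\omega_t/4$ if it has one.

Consequently, a set without errors has value $0$. A set with an error at level $0$ has value at most $-4/3+1/18$. A set whose first error is at level $t\ge1$ has value at most $-\omega_t/4+\omega_t/18=-7\omega_t/36$. In particular,

$$\text{a set with an error before level }M\text{ has value less than }-\tfrac54\omega_M.\tag{5}$$

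The optimal sets therefore correspond to truth assignments, combined with an arbitrary set $\Gamma_\pi$ in each copy. Membership of a literal or gate player is a Boolean function of the assignment. This function is *self-dual*: negating all variables negates its value. When $o=1$, the player $g_t$ computes its subformula of $\Phi$, and $\bar g_t$ computes the negation.

*Case 1: $\Phi$ is satisfiable.* We show that these functions are pairwise distinct, already for $o=1$.

A gate inside clause $i$ depends on exactly those variables $z_{ij}$ that occur in its subformula. The conjunction of the first $i\ge2$ clauses depends on no $z$-variable of a later clause. It does depend on some $z$-variable of each of the first $i$ clauses, because it is satisfiable and vanishes when the three $z$-variables of one of them are false. So different gates depend on different sets of variables.

Each gate also depends on at least two variables, which distinguishes it from the literals. Negation preserves the set of variables on which a function depends. Hence all the functions are distinct.

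Two distinct self-dual functions differ at some assignment, and they differ in the opposite direction at its negation. The optimal sets are thus separating, and $\phi\in\mathcal K(v)$.

*Case 2: $\Phi$ is unsatisfiable.* Then $g_M$ computes $0$ when $o=1$, so by self-duality it computes $\bar o$. We compare the two surpluses between $g_M$ and $\bar o$.

Consider sets with no error before level $M$. If $\bar o\notin C$, then $g_M$ has at most one in-neighbor in $C$, and putting $g_M$ into $C$ costs exactly $\frac34\omega_M$. If $\bar o\in C$, then $g_M$ has at least two in-neighbors in $C$, and leaving $g_M$ out costs $\frac14\omega_M$ or $\frac54\omega_M$. By (5), sets with earlier errors are worse than all of these.

So one surplus equals $\max h_y-\frac34\omega_M$, and the other equals $\max h_y-\frac14\omega_M$ or $\max h_y-\frac54\omega_M$. Therefore $\phi\notin\mathcal K(v)$. ∎

## 6 Bargaining Set of the Trust Game

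We finally show that Theorem 3.1 does not extend to the bargaining set [4].

Let $x$ be an *imputation*, that is, an allocation with $x_i\ge v(\{i\})$ for all $i$. An *objection* of $k$ against $l$ is a coalition $S$ containing $k$ and not $l$, together with gains $\zeta_i>0$ for $i\in S$ such that $\zeta(S)\le e(S,x)$. Put $\zeta_i=0$ outside $S$. The objection is *countered* if some coalition $T$ containing $l$ and not $k$ has $e(T,x)\ge\zeta(T)$. The *bargaining set* consists of the imputations at which every objection is countered.

Let $H$ be a simple undirected graph without isolated vertices. Its *incidence network* has the vertices and edges of $H$ as players, and each edge of $H$ is evaluated with weight one by its two ends. By Theorem 3.1, the kernel of this game is $\{c\}$.

**Theorem 6.1 (Shapley value in the bargaining set).** *Let $H$ have $m$ edges and degrees at most $\Delta$, where $\Delta\ge4$. Let $m-\delta$ be the size of a maximum cut of $H$. If $\delta^2>3\Delta m$, then every allocation sufficiently close to $\phi$ lies in the bargaining set of the trust game of the incidence network.*

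For example, the hypothesis holds for the complete graph on $30$ vertices, where $m=435$, $\delta=210$ and $\Delta=29$.

*Proof.* By Lemma 2.4, a vertex $p$ receives $\deg(p)/6$ and an edge receives $5/3$. Their stand-alone values are $0$ and $1$. So all allocations near $\phi$ are imputations.

By (1), $6e(T,\phi)$ is a sum over the members of $T$. A vertex $p$ contributes $-\deg(p)$. An edge contributes $2$ if it has an end in $T$, and $-4$ otherwise. For a vertex set $U$, let $T(U)$ consist of $U$ and all edges meeting $U$. This is the best coalition with vertex set $U$, and $6e(T(U),\phi)$ is the size of the cut defined by $U$. Hence $\max_T6e(T,\phi)=m-\delta$.

Since $\delta\le m/2$, the number $\sigma=\delta^2/(m+\delta)-2\Delta$ is positive. Let $x$ be an imputation with $6|e(T,x)-e(T,\phi)|\le\sigma/2$ for all $T$. Consider an objection of $k$ against $l$ at $x$. Its gains satisfy $6\zeta(N)\le m-\delta+\sigma/2$.

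Put each vertex into $U$ independently with probability $\theta=\delta/(m+\delta)$. Every player lies in $T(U)$ with probability at most $\theta(2-\theta)$. The expectation of $6e(T(U),\phi)-6\zeta(T(U))$ is therefore at least

$$2\theta(1-\theta)m-\theta(2-\theta)(m-\delta)-\frac\sigma2=\frac{\delta^2}{m+\delta}-\frac\sigma2=2\Delta+\frac\sigma2 .$$

Fix a set $U$ that reaches this bound. If $k$ is a vertex, replace $U$ by $U\setminus\{k\}$. If $k$ is an edge, delete it from $T(U)$. Either change lowers $6e(\cdot,\phi)$ by at most $\Delta$ and does not increase $\zeta(\cdot)$. Then add $l$ if it is absent. This lowers $6e(\cdot,\phi)$ by at most $\max\{\Delta,4\}=\Delta$, and $\zeta_l=0$.

The resulting coalition $T$ contains $l$ and not $k$, and it satisfies $6e(T,\phi)-6\zeta(T)\ge\sigma/2$. Hence $e(T,x)\ge\zeta(T)$, and the objection is countered. ∎

If all in-degrees are at most one, then $L=0$ and $c$ is the only imputation. In-degree two is thus the first case in which the bargaining set can exceed the core.

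## 7 Conclusion and future directions

The core of a trust game is always a single point, but its kernel depends sharply on the in-degrees. With at most two in-neighbors per player, the kernel is the core. With three, its dimension can come within an additive constant of the maximum over all games, and deciding whether it contains the Shapley value is NP-hard for weighted networks. For the bargaining set, uniqueness can fail already at in-degree two.

**Future research directions.** One question is the exact extremal dimension. For $n\ge100$, the largest kernel dimension of a trust game lies between $n-\lceil\log_2n\rceil-28$ and $n-\lceil\log_2n\rceil-1$. The gap equals the number of equations imposed by the triple network.

Another is the exact complexity of the problem in Theorem 5.1. Our reduction uses exponentially small weights, so it leaves the case of unit weights open.

It would also be useful to characterize the directed graphs for which the kernel equals the core under every choice of weights. This class contains the graphs of Theorem 3.1 and the trees covered by [11].
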